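# THE SHARP WORST-CASE SPECTRAL GAP OF THE METROPOLIS ALGORITHM, WITH BOUNDS FOR THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Metropolis chain $P$ at temperature $T$ on a connected graph with $N\ge3$ vertices, in which each neighbour is proposed with probability $1/d^*$, where $d^*$ is the maximum degree. Let the energy be nonconstant, with critical height $m$ and oscillation $M$, and put $\theta=e^{-m/T}$. We prove that

$$1-\lambda_2\ge\frac{\omega(\theta)^2}{d^*N^2},\qquad \omega(\theta)=\sqrt{\frac{2\theta}{1+\theta}}\,\arctan\sqrt{1+\theta}+\arctan\sqrt{\frac\theta2}.$$

For all $N\ge7$, $m$ and $T$ we construct an energy on a path for which the reverse inequality holds with $N-6$ in place of $N$. Hence $\omega$ is optimal, and the sharp constant in front of $e^{-m/T}/(d^*N^2)$ tends to $(\pi+2)^2/8$ as $m/T\to\infty$. There are matching bounds for the other eigenvalues. If $T\le NM/14$, the same inequality holds for the spectral gap $1-\rho(P)$. If $m>0$, then $\rho(P)=\lambda_2$ for $T\le m/\log(2N^3)$, and the exponent 3 cannot be lowered. We also replace the path constant of Ingrassia (1994) by one which is never worse, and we give corresponding bounds for the Gibbs sampler with random updating of sites.

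*Key words and phrases.* Metropolis algorithm, Gibbs sampler, spectral gap, critical height, extremal problem.

## 1. Introduction

The speed at which a Metropolis chain $P$ approaches the Gibbs distribution is governed by $\rho(P)=\max\{\lambda_2,|\lambda_{\min}|\}$, where $\lambda_2$ is the second largest eigenvalue of $P$ and $\lambda_{\min}$ is the smallest. Holley and Stroock (1988) showed that, for a fixed energy $H$, the quantity $1-\lambda_2$ has order $e^{-m/T}$, where $m$ is the critical height. Using the method of Diaconis and Stroock (1991), Ingrassia (1994) made the constant explicit:

$$1-\lambda_2\ge\frac{Z_T}{b_\Gamma\gamma_\Gamma d^*}\,e^{-m/T}.\tag{1}$$

Here $Z_T$ is the partition function, and $b_\Gamma$ and $\gamma_\Gamma$ are the congestion and the length of a set of admissible paths. He obtained a similar bound for the Gibbs sampler and proved that $\rho(P)=\lambda_2$ at low temperature when $m>0$. The path parameters are hard to evaluate, and their product can be of order $N^3$ on a space of $N$ states.

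Other work has mostly concerned a fixed energy as $T\to0$, or special models. The exponential orders of all the eigenvalues go back to Wentzell (1972). Bovier, Eckhoff, Gayrard and Klein (2002) give precise asymptotics under nondegeneracy assumptions, and Miclo (2002) studies the exponential effect of near periodicity. Franke and Helali (2018) improve Ingrassia's bound for the planar Ising model. Closest to our subject are the bounds of order $N^{-2}$ for birth and death chains with unimodal or nearly unimodal targets in Diaconis and Saloff-Coste (1998, Proposition 6.3) and Bassetti and Leisen (2007, Lemma A.1). On a general graph, the order $e^{-m/T}/(d^*N^2)$ follows from a routine argument with paths ending at a ground state. As far as we know, neither the best constant nor the slowest energy has been identified, even on a path.

In this paper we solve this extremal problem, up to a bounded change in $N$. Let $\Lambda_N(m,T)$ be the infimum of $d^*(1-\lambda_2)$ over all connected graphs with $N\ge7$ vertices and all energies with critical height $m$. We prove that, for every $m\ge0$ and $T>0$,

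$$\frac{\omega(e^{-m/T})^2}{N^2}\le\Lambda_N(m,T)\le\frac{\omega(e^{-m/T})^2}{(N-6)^2}.\tag{2}$$

The upper bound comes from a path on which the energy is a sawtooth followed by a flat well. Thus (2) is a Metropolis counterpart of the theorem of Fiedler (1973) that the path has the least algebraic connectivity. The lower bound extends to $1-\rho(P)$ when $T\le NM/14$, where $M$ is the oscillation of $H$.

A worst-case bound need not improve (1) for each individual energy. We therefore also prove (1) with $1/(b_\Gamma\gamma_\Gamma)$ replaced by a constant $\nu$ of the sublevel sets of $H$. This constant is never smaller, and it can be larger by an unbounded factor.

Section 2 fixes the notation. Section 3 contains an inequality on paths and a decomposition of the Gibbs weights into levels. Section 4 treats the Metropolis algorithm and Section 5 the Gibbs sampler. Comparisons and examples are collected in Section 6.

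## 2. Notation and variational bounds

Let $G=[\Omega,E]$ be a connected simple graph with $N\ge3$ vertices, degrees $d(x)$ and maximum degree $d^*\ge2$. Let $H$ be a nonconstant function on $\Omega$ with $\min H=0$ and $\max H=M$. Put

$$w(x)=e^{-H(x)/T},\qquad Z_T=\sum_xw(x),\qquad \pi_T=w/Z_T .$$

The Metropolis chain has $P(x,y)=(d^*)^{-1}\min\{1,w(y)/w(x)\}$ for $\{x,y\}\in E$, and the remaining mass is on the diagonal. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N=\lambda_{\min}$, and $1-\rho(P)=\min\{1-\lambda_2,1+\lambda_{\min}\}$. These hypotheses are in force throughout.

The *elevation* of a path is the maximum of $H$ over its vertices. Let $H_{xy}$ be the least elevation of a path from $x$ to $y$, and let $H_{xB}=\min_{b\in B}H_{xb}$. Define

$$m=\max_{x,y}\{H_{xy}-H(x)-H(y)\},\qquad m_k=\min_{|B|=k}\ \max_x\{H_{xB}-H(x)\},$$

and write $\theta=e^{-m/T}$ and $\theta_k=e^{-m_k/T}$.

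For any vertex $b$ we have $H_{xy}\le\max\{H_{xb},H_{yb}\}$, so $m\le\max_x\{H_{xb}-H(x)\}$. The reverse inequality holds if $H(b)=0$. Hence, for any ground state $x_0$,

$$m=m_1=\max_x\{H_{xx_0}-H(x)\}.\tag{3}$$

A *set of admissible paths* $\Gamma$ contains, for each ordered pair $(x,y)$, a path from $x$ to $y$ of elevation at most $H(x)+H(y)+m$. Its longest path has $\gamma_\Gamma$ edges, and $b_\Gamma$ is the largest number of its paths through one directed edge. We write $\delta$ for the least nonzero value of $|H(x)-H(y)|$ over the edges.

For $f:\Omega\to\mathbb R$ let

$$\|f\|^2=\sum_xw(x)f(x)^2,\qquad \mathcal E(f)=\sum_{\{x,y\}\in E}\min\{w(x),w(y)\}\,(f(x)-f(y))^2 .$$

The numbers $d^*(1-\lambda_i)$ are the eigenvalues of $\mathcal E$ relative to $\|\cdot\|^2$. The Courant–Fischer theorem therefore gives the following.

**PROPOSITION 2.1.** *(i) If $\mathcal E(f)\ge\kappa\|f\|^2$ on a subspace of codimension $k$, then $d^*(1-\lambda_{k+1})\ge\kappa$.*

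*(ii) If $f_0,\dots,f_k$ are nonzero functions whose supports are disjoint and are not joined by any edge, then $d^*(1-\lambda_{k+1})\le\max_i\mathcal E(f_i)/\|f_i\|^2$.*

## 3. Preliminary results: paths and levels

Fix $K\ge1$. In this section $\psi$ is one of the functions

$$\psi_{\rm M}(u,v)=\min\{u,v\},\qquad \psi_{\rm G}(u,v)=\frac{uv}{u+v},$$

which correspond to the two algorithms. Set

$$\Phi(y)=\max_{u,v\in[1,K]}\left\{\frac{u+v}2+\frac{y^2}{\psi(u,v)}\right\},\qquad \omega_\psi=\int_0^\infty\frac{dy}{\Phi(y)} .$$

For $\psi_{\rm M}$ the larger of $u,v$ may be taken equal to $K$, and the expression is then convex in the smaller one. For $\psi_{\rm G}$ it is a sum of a convex function of $u$ and the same function of $v$. Thus, respectively,

$$\Phi(y)=\max\left\{K+\frac{y^2}K,\ \frac{K+1}2+y^2\right\},\qquad \Phi(y)=\max\left\{K+\frac{2y^2}K,\ 1+2y^2\right\}.$$

In both cases the first term gives the maximum for $y^2\le K/2$ and the second for $y^2\ge K/2$. Write $K=1/\theta$ and integrate over these two ranges. For $\psi_{\rm G}$ we obtain $\omega_\psi=\sqrt2\arctan\sqrt\theta$. For $\psi_{\rm M}$ we obtain $\omega_\psi=\omega(\theta)=\omega_1+\omega_2$, where

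$$\omega_1=\sqrt{\frac{2\theta}{1+\theta}}\arctan\sqrt{1+\theta},\qquad \omega_2=\arctan\sqrt{\frac\theta2}.\tag{4}$$

The substitution $y=z\sqrt K$ gives

$$\frac{\omega(\theta)}{\sqrt\theta}=\int_0^\infty\frac{dz}{\max\{1+\theta z^2,\ (1+\theta)/2+z^2\}},$$

which decreases in $\theta$. Evaluating at the endpoints, and using also $\Phi(y)\ge1+y^2$, we find

$$\frac{\pi^2}4\,\theta\le\omega(\theta)^2\le\frac{(\pi+2)^2}8\,\theta,\qquad \omega(\theta)\le\frac\pi2 .\tag{5}$$

The first inequality is an equality at $\theta=1$, and the second is asymptotically an equality as $\theta\to0$.

**PROPOSITION 3.1.** *Let $u_0,\dots,u_n\in[1,K]$, and let $f_0,\dots,f_n$ be real numbers with $f_0=0$. Then*

$$\sum_{i=1}^n\psi(u_{i-1},u_i)(f_i-f_{i-1})^2\ge\frac{\omega_\psi^2}{(n+1)^2}\sum_{i=1}^nu_if_i^2 .$$

PROOF. Replacing $f_i$ by $\sum_{j\le i}|f_j-f_{j-1}|$, we may assume that the sequence is nondecreasing. Put $L=n+1$, $u_{n+1}=K$ and $f_{n+1}=f_n$. Let $F$ be the piecewise linear interpolation of $(f_i)$ on $[0,L]$. On $(i,i+1)$ define

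$$a(s)=\psi(u_i,u_{i+1}),\qquad r(s)=r_i=\frac{u_i+u_{i+1}}2 .$$

The left side of the assertion equals $\int_0^LaF'^2$. Summation by parts gives

$$\sum_{i=0}^n(r_i-u_i)f_i^2=\frac12\sum_{j=1}^n(K-u_j)(f_j^2-f_{j-1}^2)\ge0 .$$

Since $F$ is nonnegative and nondecreasing, it follows that $\sum u_if_i^2\le\sum r_if_i^2\le\int_0^LrF^2$.

Let $Y:[0,\omega_\psi)\to[0,\infty)$ be the inverse of $y\mapsto\int_0^ydz/\Phi(z)$, so that $Y(0)=0$ and $Y'=\Phi(Y)$. For $0<\sigma<\omega_\psi/L$ put $p(s)=\sigma Y(\sigma(L-s))$. With $Y$ evaluated at $\sigma(L-s)$, we have almost everywhere

$$aF'^2\ge2pFF'-\frac{p^2F^2}a=(pF^2)'+\sigma^2\left(\Phi(Y)-\frac{Y^2}a\right)F^2\ge(pF^2)'+\sigma^2rF^2 .$$

The last step is the definition of $\Phi$. As $F(0)=0$ and $p(L)=0$, integration gives $\int aF'^2\ge\sigma^2\int rF^2$. Let $\sigma\uparrow\omega_\psi/L$. □

**NOTE 3.1.** The continuous part of this proof is a Riccati comparison. Its model is the sharp Wirtinger inequality of Piccinini and Spagnolo (1972), in which both integrals carry the same bounded weight. Their constant $\arctan\sqrt\theta$ reappears for $\psi_{\rm G}$. The constant for $\psi_{\rm M}$ is different because alternating values $1,K,1,K,\dots$ have the least conductance while keeping half of the greatest mass.

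We now pass from paths to graphs. Let $1\le k\le N-1$, let $B$ attain the minimum in the definition of $m_k$, and take $K=1/\theta_k$. Put

$$\bar w(x)=e^{-H_{xB}/T},\qquad u(x)=\frac{w(x)}{\bar w(x)},\qquad C_t=\{x:\bar w(x)>t\}.$$

Then $u(x)\in[1,K]$ and

$$w(x)=\int_0^\infty u(x)1_{C_t}(x)\,dt .\tag{6}$$

**PROPOSITION 3.2.** *Suppose that $f$ vanishes on $B$ and that $C_t$ is nonempty. Then $C_t$ contains an induced path $z_0,\dots,z_j$ of $G$ such that*

$$\sum_{i=1}^j\psi(u(z_{i-1}),u(z_i))\,(f(z_i)-f(z_{i-1}))^2\ge\frac{\omega_\psi^2}{(N-k+1)^2}\sum_{x\in C_t}u(x)f(x)^2 .$$

PROOF. Let $z$ maximize $|f|$ on $C_t$. Every vertex $y$ on a path of least elevation from $z$ to $B$ satisfies $H_{yB}\le H_{zB}$, and so lies in $C_t$. We may therefore choose a shortest path $z_0,\dots,z_j=z$ from $B$ to $z$ inside $C_t$. It is induced, and only $z_0$ belongs to $B$.

Let $n=N-k$. Set $(u_i,f_i)=(u(z_i),f(z_i))$ for $i\le j$, and $(u_i,f_i)=(K,f(z))$ for $j<i\le n$. At most $n-j$ vertices of $C_t\setminus B$ are off the path, and each has $uf^2\le Kf(z)^2$. Hence $\sum_{C_t}uf^2\le\sum_{i=1}^nu_if_i^2$. The appended terms add nothing to the left side in Proposition 3.1, which now gives the result. □

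Cutting a density into levels, as in (6), is the idea behind slice sampling; see Higdon (1998). Here we cut the weight $\bar w$ of the landscape whose wells have been filled.

## 4. Results for the Metropolis algorithm

### 4.1. Bounds on $\lambda_2$ and the following eigenvalues

**THEOREM 4.1.** *For every $T>0$ and $1\le k\le N-1$,*

$$1-\lambda_{k+1}\ge\frac{\omega(\theta_k)^2}{d^*(N-k+1)^2}.$$

*In particular, $1-\lambda_2\ge\omega(e^{-m/T})^2/(d^*N^2)$.*

PROOF. Let $f$ vanish on $B$. For each edge,

$$\min\{w(x),w(y)\}\ge\min\{\bar w(x),\bar w(y)\}\min\{u(x),u(y)\}=\int_0^\infty\psi_{\rm M}(u(x),u(y))1_{C_t}(x)1_{C_t}(y)\,dt .$$

Multiply by $(f(x)-f(y))^2$ and sum over the edges. For each $t$ keep only the edges of the path in Proposition 3.2. By (6),

$$\mathcal E(f)\ge\frac{\omega(\theta_k)^2}{(N-k+1)^2}\int_0^\infty\sum_{x\in C_t}u(x)f(x)^2\,dt=\frac{\omega(\theta_k)^2}{(N-k+1)^2}\|f\|^2 .$$

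Now apply Proposition 2.1(i) and, for $k=1$, equation (3). □

The next theorem shows that $\omega$ cannot be increased at any point. Together with Theorem 4.1 it proves (2).

**THEOREM 4.2.** *Let $k\ge1$, $N\ge k+6$, $T>0$ and $\mu\ge0$. There are a tree with $N$ vertices, which is a path if $k=1$, and energies with $m_k=\mu$ and with $M$ arbitrarily large, such that*

$$1-\lambda_{k+1}\le\frac{\omega(e^{-\mu/T})^2}{d^*(N-k-5)^2}.$$

PROOF. In this proof put $\theta=e^{-\mu/T}$, $K=1/\theta$, $\bar r=(K+1)/2$ and $n=N-k-1$. By (4),

$$\omega_1\ge\frac\pi4\sqrt\theta\ge\sqrt{\theta/2}\ge\omega_2,$$

so $2\omega/\omega_1\le4$. Let $q$ be the largest integer for which $L=2q\omega/\omega_1$ is at most $n$. Then $q\ge1$ and $L>n-4=N-k-5$. Put $\sigma=\omega/L$, so that $2q\sigma=\omega_1$ and $(L-2q)\sigma=\omega_2$.

Let $(a,r)=(1,\bar r)$ on $(0,2q)$ and $(a,r)=(K,K)$ on $(2q,L)$. Define

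$$F(s)=\frac{\sin(\sigma s\sqrt{\bar r})}{\sin(\omega_1\sqrt{\bar r})}\quad(0\le s\le2q),\qquad F(s)=\frac{\cos(\sigma(L-s))}{\cos\omega_2}\quad(2q\le s\le L),$$

and $F(s)=F(L)$ for $s>L$. This function is continuous and nondecreasing, with $F(0)=F'(L)=0$. Since $\tan(\omega_1\sqrt{\bar r})=\sqrt{1+\theta}$ and $\tan\omega_2=\sqrt{\theta/2}$, both one-sided values of $aF'$ at $2q$ equal $\sigma\sqrt{K/2}$. On each piece $-(aF')'=\sigma^2rF$. Therefore

$$\int_0^LaF'^2=\sigma^2\int_0^LrF^2 .\tag{7}$$

Take a path $v_0,\dots,v_n$ and attach leaves $b_1,\dots,b_k$ to $v_0$. Choose $h>\mu$ with $e^{-h/T}\le\sigma^2$, and set

$$H(b_j)=0,\qquad H(v_i)=\begin{cases}h+\mu,& i\text{ odd and }i<2q,\\ h,&\text{otherwise.}\end{cases}$$

For $B=\{b_1,\dots,b_k\}$ the maximum of $H_{xB}-H(x)$ is $\mu$. Any other set of $k$ vertices misses some $b_j$, and the maximum is then at least $h$. Hence $m_k=\mu$.

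Let $f(v_i)=F(i)$ and $f(b_j)=0$, and put $\varepsilon=e^{-(h+\mu)/T}$. On the edge $\{v_{i-1},v_i\}$ the smaller weight is $\varepsilon$ if $i\le2q$ and $\varepsilon K$ otherwise. By the Cauchy–Schwarz inequality, $\mathcal E(f)\le\varepsilon\int_0^LaF'^2$. By monotonicity of $F$,

$$F(2j-1)^2+KF(2j)^2\ge\bar r\int_{2j-2}^{2j}F^2\quad(1\le j\le q),\qquad KF(i)^2\ge K\int_{i-1}^iF^2\quad(i>2q).$$

Summing gives $\|f\|^2\ge\varepsilon\int_0^LrF^2$, so $\mathcal E(f)\le\sigma^2\|f\|^2$ by (7). The indicator of each $b_j$ has Rayleigh quotient $e^{-h/T}\le\sigma^2$. Since $f(v_0)=0$, Proposition 2.1(ii) applies to $f$ and these $k$ indicators. It gives $d^*(1-\lambda_{k+1})\le\sigma^2=\omega^2/L^2$. □

**NOTE 4.1.** For $k=1$ we may attach $d-1$ further leaves of energy $h$ to $b_1$ and increase $h$. This gives an example with $d^*=d$ and with $N-d-5$ in place of $N-6$. So the bound on $\lambda_2$ is asymptotically sharp for any prescribed maximum degree $d^*=o(N)$.

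We turn to a bound adapted to the individual energy. For real $h$, let $E_h$ be the set of edges with both ends in $\{H\le h\}$. Let $D_h$ be the set of unordered pairs of distinct vertices with $H(x)+H(y)+m\le h$. Define $\nu$ as the largest number such that

$$\nu\sum_{\{x,y\}\in D_h}(f(x)-f(y))^2\le\sum_{\{x,y\}\in E_h}(f(x)-f(y))^2\quad\text{for all }h\text{ and }f.\tag{8}$$

It does not depend on $T$. Let $G_h$ be the component of a fixed ground state $x_0$ in the subgraph induced by $\{H\le h\}$, and let $\mu_2(G_h)$ be the second smallest eigenvalue of its Laplacian.

**THEOREM 4.3.** *For every $T>0$,*

$$1-\lambda_2\ge\frac{\nu Z_T}{d^*}\,e^{-m/T}.$$

*Moreover, $\nu\ge1/(b_\Gamma\gamma_\Gamma)$ for every set of admissible paths $\Gamma$, and $\nu\ge\min\{\mu_2(G_h)/|G_h|:|G_h|\ge2\}$.*

PROOF. Integrate (8) against $T^{-1}e^{-h/T}dh$. The right side becomes $\mathcal E(f)$, and the left side becomes

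$$\nu\theta\sum_{\{x,y\}}w(x)w(y)(f(x)-f(y))^2 .$$

If $\sum wf=0$, this equals $\nu\theta Z_T\|f\|^2$. Proposition 2.1(i) gives the first assertion.

If $\{x,y\}\in D_h$, the admissible paths from $x$ to $y$ and from $y$ to $x$ use only edges of $E_h$. Apply the Cauchy–Schwarz inequality along each of them and sum. Each directed edge is used at most $b_\Gamma$ times, so (8) holds with $1/(b_\Gamma\gamma_\Gamma)$.

Finally, by (3), both members of a pair in $D_h$ lie in $G_h$. The sum of $(f(x)-f(y))^2$ over all pairs in $G_h$ is at most $|G_h|/\mu_2(G_h)$ times the sum over its edges. □

We shall also need an estimate in the other direction.

**PROPOSITION 4.1.** *Suppose that $m>0$. Then $1-\lambda_2\le\frac12Ne^{-m/T}$. If $H(x)\ne H(y)$ on every edge, then also $1-\lambda_2\le e^{-\delta/T}$.*

PROOF. By (3), choose a ground state $x_0$ and a vertex $y_0$ with $h:=H_{y_0x_0}=H(y_0)+m$. As in Holley and Stroock (1988), consider the components $W$ and $W'$ of $x_0$ and $y_0$ in $\{H<h\}$. They are distinct, and every edge leaving one of them ends at a vertex of energy at least $h$. Each of their indicators $f$ satisfies $\mathcal E(f)\le|E|e^{-h/T}$ and $\|f\|^2\ge w(y_0)$. Proposition 2.1(ii) and $|E|\le d^*N/2$ give the first bound.

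For the second, take a minimizer of $H$ in $W$ and one in $W'$. These are not adjacent, and every neighbour of either is higher by at least $\delta$. Apply Proposition 2.1(ii) to their indicators. □

### 4.2. Bounds on $\lambda_{\min}$

Put $\eta=1-e^{-M/(2T)}$. The first two bounds below involve neither odd cycles nor $\delta$.

**THEOREM 4.4.** *For every $T>0$,*

$$1+\lambda_{\min}\ge\frac4{d^*N(N+1+4T/M)},\tag{9}$$

$$1+\lambda_{\min}\ge\frac1{N\,(3N+d^*/(2\eta))}.\tag{10}$$

*If $H(x)\neq H(y)$ on every edge, then also $\lambda_{\min}\ge-e^{-\delta/T}$.*

PROOF. We use the identities

$$\langle f,(I+P)f\rangle_{\pi_T}=\tfrac12\sum_{x,y}\pi_T(x)P(x,y)(f(x)+f(y))^2,$$

$$d^*w(x)P(x,x)=(d^*-d(x))w(x)+\sum_{y:\{x,y\}\in E}(w(x)-w(y))^+ .$$

Substitute $\varphi=f\sqrt w$. Then $d^*(1+\lambda_{\min})$ is the minimum of $\mathcal Q(\varphi)/\sum\varphi_x^2$, where

$$\mathcal Q(\varphi)=\sum_{e\in E}q_e+2\sum_x(d^*-d(x))\varphi_x^2 .\tag{11}$$

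Here, for $e=\{x,y\}$ with $w(x)\ge w(y)$ and $a=a_e=\sqrt{w(y)/w(x)}$,

$$q_e=(a\varphi_x+\varphi_y)^2+2(1-a^2)\varphi_x^2=a(\varphi_x+\varphi_y)^2+(1-a)\big[(2+a)\varphi_x^2+\varphi_y^2\big].\tag{12}$$

Write $g=|\varphi|$. Call $x$ *positive* if $\varphi_x\ge0$ and *negative* otherwise. By (12),

$$q_e\ge(g_x-g_y)^2+2(1-a_e)g_xg_y,\qquad\text{and}\qquad q_e\ge g_x^2+g_y^2\ \text{ if }x,y\text{ have the same sign}.\tag{13}$$

Along a simple path from a minimum to a maximum of $H$ we have $\prod a_e\le e^{-M/(2T)}$ and $\sum(1-a_e)\ge1-\prod a_e$. Hence

$$\sum_{e\in E}(1-a_e)\ge\eta .\tag{14}$$

*Proof of (9).* Order the vertices $x_1,\dots,x_N$ so that the values $g_i=g_{x_i}$ are nondecreasing. Put $\Delta_i=g_i-g_{i-1}$, with $g_0=0$. Consider an edge $e=\{x_j,x_l\}$ with $j<l$. By (13),

$$q_e\ge\sum_{j<i\le l}\Delta_i^2+2(1-a_e)\Delta_1^2 .$$

If its ends have the same sign, the last term can be replaced by the larger quantity $2\sum_{i\le j}\Delta_i^2$. Also $g_j^2\ge\sum_{i\le j}\Delta_i^2$. Inserting these estimates in (11), we get $\mathcal Q\ge\sum_ic_i\Delta_i^2$. Here $c_1=2\eta$, by (14). For $i\ge2$, with $U=\{x_i,\dots,x_N\}$,

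$$c_i=\#\{\text{edges leaving }U\}+2\,\#\{\text{edges in }U\text{ with ends of the same sign}\}+2\sum_{x\in U}(d^*-d(x)).$$

Counts of this kind are familiar from Desai and Rao (1994).

We claim that $c_i\ge2$ for $i\ge2$. Since $G$ is connected, the only other possibility is $c_i=1$. In that case exactly one edge leaves $U$, all vertices of $U$ have degree $d^*$, and each edge inside $U$ joins a positive to a negative vertex. The degree sums of the positive and the negative vertices of $U$ then differ by exactly 1. Both are multiples of $d^*\ge2$, which is a contradiction.

The Cauchy–Schwarz inequality now gives $g_i^2\le\big(\frac1{2\eta}+\frac{i-1}2\big)\mathcal Q$. Summing over $i$,

$$\sum_x\varphi_x^2\le\frac N4\left(N-1+\frac2\eta\right)\mathcal Q .$$

As $1/\eta\le1+2T/M$, this proves (9).

*Proof of (10).* Let $z$ maximize $g$. Among the vertices which minimize $g$ or have degree less than $d^*$, let $v$ be one nearest to $z$, say at distance $j$. By (11), (13) and (14),

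$$\mathcal Q\ge\sum_{\{x,y\}\in E}(g_x-g_y)^2+2\eta g_v^2 .$$

Applying the Cauchy–Schwarz inequality along a shortest path from $z$ to $v$ gives $g_z^2\le(j+1/(2\eta))\mathcal Q$. The first $j$ vertices of this path have degree $d^*$, and no vertex of $G$ is adjacent to more than three vertices of a shortest path. Thus $jd^*\le3N$. Since $\sum\varphi_x^2\le Ng_z^2$, (10) follows.

*The last assertion.* We have $q_e=(1-a^2)(\varphi_x^2+\varphi_y^2)+(\varphi_x+a\varphi_y)^2$. If $a_e^2\le e^{-\delta/T}$ on every edge, (11) gives $\mathcal Q\ge d^*(1-e^{-\delta/T})\sum\varphi_x^2$. □

### 4.3. Bounds on $\rho(P)$

**THEOREM 4.5.** *For every $T>0$,*

$$1-\rho(P)\ge\frac1{d^*}\min\left\{\frac{\omega(e^{-m/T})^2}{N^2},\ \frac4{N(N+1+4T/M)}\right\}.$$

*If $T\le NM/14$, then*

$$1-\rho(P)\ge\frac{\omega(e^{-m/T})^2}{d^*N^2}.\tag{15}$$

*For all $N\ge7$, $m\ge0$ and $T>0$ there is an example with $T\le NM/14$ in which the reverse inequality holds with $N-6$ in place of $N$.*

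PROOF. The first bound combines Theorem 4.1 and (9). If $T\le NM/14$, then $N+1+4T/M\le34N/21$, because $N\ge3$. The second term in the minimum is then at least $42/(17N^2)>\pi^2/(4N^2)$, and (15) follows from (5). For the example use Theorem 4.2 with $k=1$ and $M$ large. □

**NOTE 4.2.** The restriction on $T$ has the right order. On an even cycle let $H=M$ at one vertex and $H=0$ elsewhere, so that $m=0$. Alternating signs $\varphi=\pm1$ in (11) give $d^*(1+\lambda_{\min})\le4M/(NT)$. Hence (15) fails for $T>16NM/\pi^2$.

**THEOREM 4.6.** *Suppose that $m>0$.*

*Claim 1. If $T\le m/\log(2N^3)$, then $\rho(P)=\lambda_2$.*

*Claim 2. If $H(x)\ne H(y)$ on every edge and $T\le\delta/\log2$, then $\rho(P)=\lambda_2$.*

PROOF. It suffices to show that $1-\lambda_2\le1+\lambda_{\min}$. In Claim 1 we have $e^{M/T}\ge e^{m/T}\ge54$, so $\eta\ge1/2$. As $d^*\le N$, Proposition 4.1 and (10) give

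$$1-\lambda_2\le\frac N2e^{-m/T}\le\frac1{4N^2}\le1+\lambda_{\min}.$$

In Claim 2, the last assertions of Proposition 4.1 and Theorem 4.4 give $1-\lambda_2\le e^{-\delta/T}\le1-e^{-\delta/T}\le1+\lambda_{\min}$. □

Examples 6.1 and 6.2 show that the constant $\log 2$ in Claim 2 and the exponent 3 in Claim 1 are optimal.

## 5. Results for the Gibbs sampler

Let $\Omega=V^S$ with $|V|=c\ge2$ and $N=c^{|S|}\ge3$. Two configurations are adjacent in $G$ if they differ at exactly one site, so $d^*=(c-1)|S|$. A *fibre* is a set of $c$ configurations which agree outside a given site. The Gibbs sampler $RG$ chooses a site uniformly and resamples from $\pi_T$ conditioned on the corresponding fibre.

The matrix $RG$ is an average of orthogonal projections in $L^2(\pi_T)$. Hence $\rho(RG)=\lambda_2(RG)$ at all temperatures, a fact known from Frigessi, Hwang, Sheu and Di Stefano (1993). The numbers $|S|(1-\lambda_i(RG))$ are the eigenvalues, relative to $\|\cdot\|^2$, of

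$$\mathcal G(f)=\sum_{\text{fibres }A}\ \min_{z\in\mathbb R}\sum_{x\in A}w(x)(f(x)-z)^2 .$$

**THEOREM 5.1.** *For every $T>0$ and $1\le k\le N-1$,*

$$1-\lambda_{k+1}(RG)\ge\frac{2(\arctan\sqrt{\theta_k})^2}{|S|(N-k+1)^2}.$$

*Moreover,*

$$1-\rho(RG)\ge\frac1{|S|}\max\left\{\frac{2(\arctan e^{-m/(2T)})^2}{N^2},\ \frac{\nu Z_T}c\,e^{-m/T}\right\}.$$

PROOF. Let $f$ vanish on $B$. By (6),

$$\mathcal G(f)\ge\int_0^\infty\sum_A\min_z\sum_{x\in A\cap C_t}u(x)(f(x)-z)^2\,dt .$$

Fibres are cliques, so distinct edges of an induced path lie in distinct fibres. For each edge $\{x,y\}$ of the path in Proposition 3.2, keep only the terms $x$ and $y$ in its fibre, and note that

$$\min_z\{u(x)(f(x)-z)^2+u(y)(f(y)-z)^2\}=\psi_{\rm G}(u(x),u(y))(f(x)-f(y))^2 .$$

The first assertion now follows as in Theorem 4.1.

For the second we use a comparison in the spirit of Peskun (1973):

$$c^{-1}\mathcal E(f)\le\mathcal G(f)\le\mathcal E(f)\quad\text{for all }f.\tag{16}$$

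The term of $\mathcal G$ belonging to $A$ equals

$$\sum_{\{x,y\}\subset A}\frac{w(x)w(y)}{\sum_{v\in A}w(v)}(f(x)-f(y))^2,$$

which gives the upper bound. With $A_t=A\cap\{w>t\}$, the same term is at least

$$\int_0^\infty\min_z\sum_{x\in A_t}(f(x)-z)^2\,dt\ge\frac1c\int_0^\infty\sum_{\{x,y\}\subset A_t}(f(x)-f(y))^2\,dt,$$

which gives the lower bound. Combine (16) with Theorem 4.3, and use the first assertion with $k=1$. □

We do not claim that the constant in Theorem 5.1 is sharp on product spaces. For binary spins, however, its order is sharp, as is that of Theorem 4.1.

**PROPOSITION 5.1.** *There is an absolute constant $C$ with the following property. For $c=2$, all sufficiently large $|S|$, and all $m\ge0$ and $T>0$, some energy with critical height $m$ satisfies*

$$1-\lambda_2(RG)\le1-\lambda_2(P)\le\frac{Ce^{-m/T}}{|S|N^2}.$$

PROOF. The first inequality follows from (16). By a theorem of Evdokimov [see Abbott and Katchalski (1988)], there is $\varepsilon>0$ such that each cube of dimension at least 2 with $N$ vertices has an induced cycle of length at least $\varepsilon N$. For large $|S|$ we thus have an induced path $v_0,\dots,v_{2q+1}$ with $q\ge\varepsilon N/4$.

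Let $H(v_0)=0$, let $H(v_i)=h+m$ for $1\le i\le q+1$, and let $H(v_i)=h>0$ for $i>q+1$. Off the path let $H=h'>h+m$. The critical height is $m$. Put $f(v_i)=\min\{i-1,q\}$ for $i\ge1$, and $f=0$ elsewhere.

As $h'\to\infty$, we have $\mathcal E(f)\to qe^{-(h+m)/T}$, while $\|f\|^2\ge q^3e^{-h/T}$. The Rayleigh quotient of the indicator of $v_0$ tends to $e^{-(h+m)/T}$. Taking first $h$ and then $h'$ large, Proposition 2.1(ii) gives $|S|(1-\lambda_2(P))\le2e^{-m/T}/q^2$. □

## 6. Discussion

### 6.1. Comparison with earlier bounds

Theorem 4.3 implies (1) for every graph, energy and set of admissible paths. Likewise, Theorem 5.1 implies the bound $Z_Te^{-m/T}/(b_\Gamma\gamma_\Gamma c|S|)$ of Ingrassia (1994) for $1-\lambda_2(RG)$. It does so for $1-\rho(RG)$ at every temperature, without a special choice of paths.

The gain can be unbounded. On the $n$-cube, $n\ge 2$, let $H$ be the indicator of one vertex. Counting the total length of the paths shows that $b_\Gamma\ge N/2$, and clearly $\gamma_\Gamma\ge n$. The cube has $\mu_2=2$, and deleting a vertex lowers $\mu_2$ by at most 1 [Fiedler (1973)]. Thus $\nu\ge1/N$, which improves (1) by a factor of at least $n/2$.

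Theorem 4.1 needs no geometric information beyond $N$, $d^*$ and $m$. On a path we have $b_\Gamma\gamma_\Gamma\ge(N^2-1)(N-1)/4$. If the ground state is unique and $m>0$, then for small $T$ and large $N$ the bound (1) on $d^*(1-\lambda_2)$ is about $4\theta/N^3$. Theorem 4.1 gives about $3.30\,\theta/N^2$, which is optimal. On well-connected landscapes Theorem 4.3 can be the better of our two bounds. The Desai–Fiedler bounds discussed by Ingrassia (1994) also avoid paths, but they contain $e^{-M/T}$ in place of $e^{-m/T}$.

Ingrassia's sufficient condition for $\rho(P)=\lambda_2$ is

$$T<\min\{m/\log(\alpha_\Sigma N^3),\ \delta/\log2\}.$$

Here $\alpha_\Sigma=(b_\Sigma(r^*+1)+1)/4$, where $b_\Sigma$ is the congestion of a set of odd cycles and $r^*$ is the greatest distance to a state with positive holding probability. This factor can be of order $N^2$, for instance on an even cycle with two raised vertices. Theorem 4.6 replaces it by 2 and removes the condition on $\delta$. When $H$ changes along every edge, it removes the dependence on $N$ altogether. His bound on $\lambda_{\min}$ itself can be better than (9) and (10) when $b_\Sigma$ and $r^*$ are small.

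### 6.2. Examples

**EXAMPLE 6.1.** Consider the chain on the symmetric group $S_3$ studied by Hanlon (1992) and Ingrassia (1994). The graph is $K_{3,3}$, with energies $2,0,0$ on one side and $1,1,1$ on the other, so $m=\delta=1$. With $\alpha=e^{1/T}$, Hanlon found $\lambda_2=1-1/\alpha$ and $\lambda_{\min}=-1/\alpha$. Thus $\rho(P)=\lambda_2$ exactly when $T\le\delta/\log2$. Claim 2 of Theorem 4.6 and the last assertion of Theorem 4.4 are therefore sharp.

For $1\le h<2$ the only pair in $D_h$ is joined in $E_h$ by three disjoint paths of length 2. For $h\ge2$ we have $E_h=E$ and $\mu_2/N=1/2$. Hence $\nu=1/2$. Using $Z_T\ge2$, Theorem 4.3 gives $1-\lambda_2\ge1/(3\alpha)$, whereas (1) gives $1/(9\alpha)$.

**EXAMPLE 6.2.** We show that $\rho(P)\neq\lambda_2$ is possible with $e^{m/T}$ of order $N^3$. Let $s>372$ be an integer, and let $\Pi$ be $K_{2s,2s}$ with one edge $\{x_1,x_2\}$ removed. Add layers $U_0,\dots,U_4$ of sizes $1,s,s,s,1$. Join consecutive layers completely, and join the vertex of $U_0$ to $x_1$. Then $N=7s+2$ and $d^*=2s$. Choose $H$ so that

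$$w=1\text{ on }\Pi\cup U_0\cup U_4,\qquad w=1/s\text{ on }U_1\cup U_3,\qquad w=60/s^3\text{ on }U_2 .$$

Then $e^{m/T}=s^3/60\ge N^3/30720$.

In (11) take $\varphi=\pm1$ on the two sides of $\Pi$ and $\varphi=0$ elsewhere. The edge from $x_1$ to $U_0$ contributes 1 and the missing degree at $x_2$ contributes 2. So $d^*(1+\lambda_{\min})\le3/(4s)$.

Now let $\sum_\Pi f=0$ and $\mathcal E(f)\le1$. Since $\mu_2(\Pi)\ge2s-2$, we have $\sum_\Pi f^2\le1$. Let $z_j$ be the mean of $f$ on $U_j$. By Jensen's inequality, the squares of $f(x_1)$, $z_0-f(x_1)$, $z_1-z_0$ and $z_4-z_3$ are at most 1. Those of $z_2-z_1$ and $z_3-z_2$ are at most $s/60$. Hence

$$z_j^2\le6(4+s/30)=24+s/5\qquad(0\le j\le4).$$

For $j=1,2,3$ we also have $\sum_{U_j}w(f-z_j)^2\le1$. Indeed, this sum can only increase if $z_j$ is replaced by the value of $f$ at a vertex of $U_0$, $U_1$ or $U_4$, respectively, and it is then a part of $\mathcal E(f)$. Each layer has total weight at most 1, so

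$$\|f\|^2\le1+3+5(24+s/5)=s+124 .$$

By Proposition 2.1(i),

$$d^*(1-\lambda_2)\ge\frac1{s+124}>\frac3{4s}\ge d^*(1+\lambda_{\min}).$$

Thus $\rho(P)=|\lambda_{\min}|>\lambda_2$, and $2N^3$ in Claim 1 of Theorem 4.6 cannot be replaced by any function which is $o(N^3)$.
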